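\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\piinv}{\pi^{-1}}
\newcommand{\JS}{\textnormal{JS}}
\newcommand{\KL}{\textnormal{KL}}
\newcommand{\Hel}{\textnormal{H}}
\newcommand{\Fi}{\textnormal{Fisher}}
\DeclareMathOperator*{\argmin}{argmin}

\title{DeepView Revisited: Bounding the Error of the Inverse Projection Using the Logarithmic Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method DeepView of Schulz, Hinder and Hammer draws the decision function of a classifier by mapping points of the plane back to a data space of dimension $D$. Its main theorem states that, under Gaussian noise, the cost function of this map differs from a quadratic function by $\mathcal{O}(\exp(-D/2))$ in mean. In this paper, we give a simpler proof: we expand a logarithm into its power series and take the mean of each term. The argument applies in every dimension, to arbitrary means and non-degenerate covariances, and gives the optimal rate at every noise level. We also include direct proofs of the two other formal statements on which DeepView rests.
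\end{abstract}

\section{Introduction}

Pictures of decision boundaries help to understand what a classifier has learned. For high-dimensional data, such a picture needs a projection to the plane and a map in the opposite direction, which tells us where to evaluate the classifier. DeepView \cite{deepview} defines the second map by an optimization problem. Solving this problem for each pixel would be expensive, so the method depends on an approximation result \cite[Theorem~2]{deepview}: the cost function is exponentially close to a quadratic one, whose minimizer is a weighted mean. We refer to this as the main theorem; the other theorem of \cite{deepview} is deduced there from a result of Crooks \cite{crooks}.

The work in the main theorem is to bound the mean of $-\log(1-v)$, where $v$ is a Gaussian kernel evaluated at a Gaussian vector. In \cite{deepview}, the squared norm of this vector is compared with a $\chi^2$ variable. The logarithm is then replaced using the inequality $-\log(1-e^{-t})\le e^{-t}(1+1/t)$, the result is integrated against the $\chi^2$ density, and the arising Gamma functions are estimated. The term $1/t$ restricts this calculation to $D>2$.

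None of these steps is needed. Every power of a Gaussian kernel is again a Gaussian kernel, so every term of $-\log(1-v)=\sum_k v^k/k$ has a mean which factors over the coordinates. Our contributions are the following:
(i) We prove the main theorem from this observation and the one-dimensional Gaussian integral.
(ii) We read off from the first term of the series that the resulting rate is optimal, and that the lower bound on the noise assumed in \cite{deepview} cannot be weakened.
(iii) For completeness, we prove the identity for the Fisher metric and the lemma on inner products from \cite{deepview} without quoting other results. Our claim of a simpler proof concerns (i).

\section{Related Work}

The closest work is the appendix of \cite{deepview}, which contains the only earlier proof of the main theorem that we know. We keep its first step, the usual splitting of the UMAP cost \cite{umap} into an attractive and a repulsive part. For the forward projection, \cite{yang} also uses that the attractive part is quadratic for a Gaussian kernel, but retains the repulsive part, and \cite{damrich} shows that the sampling scheme of UMAP weakens repulsion, which is a different effect from the one studied here. Our tools are classical. Expanding in powers of a Gaussian and integrating term by term is the standard treatment of the ideal Bose gas \cite{pathria}, and the minimizer is found by the bias--variance identity, see e.g.\ \cite{banerjee}.

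Regarding the Fisher metric, \cite{crooks} obtains its relation to the Jensen--Shannon divergence from an infinitesimal expansion. The square root coordinates and the upper bound of this divergence by the squared Hellinger distance, both used below, are well known \cite{topsoe,evw}.

\section{DeepView: the two maps}

Let $(S,d_S)$ be a metric space and $g$ a classifier, which assigns to each point of $S$ a probability vector $(g_c)_c$ over finitely many classes. DeepView proceeds as follows:
\begin{enumerate}
\item Data $\x_1,\dots,\x_n\in S$ are embedded as $\y_i=\pi(\x_i)\in\R^d$ by UMAP, using a distance derived from $g$ (section~\ref{sec:didi}).
\item A reverse map $\piinv:\R^d\to S$ is fitted to the pairs $(\y_i,\x_i)$ (section~\ref{sec:inv}).
\item Each pixel $\y$ is colored according to $g(\piinv(\y))$.
\end{enumerate}

\section{Dimensionality reduction}

We now state the results on steps 1 and 2, with theorems numbered as in \cite{deepview}. All proofs are in the appendix, and that of the main theorem, Theorem~\ref{thm:main}, can be read on its own. Logarithms are natural, $0\log0=0$, and $\Vert\cdot\Vert$ is the Euclidean norm.

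\subsection{Discriminative dimensionality reduction}
\label{sec:didi}

For probability vectors $p,q$ with midpoint $m$, the Jensen--Shannon and Hellinger distances are given by
\[
d_\JS(p,q)^2=\tfrac12\big(D_\KL(p\Vert m)+D_\KL(q\Vert m)\big),\qquad
d_\Hel(p,q)^2=\tfrac12\Vert\sqrt p-\sqrt q\Vert^2 .
\]
The length $L_\JS(p)$ of a curve $p(t)$ of probability vectors is the supremum of $\sum_l d_\JS(p(t_{l-1}),p(t_l))$ over all partitions of $[0,1]$, and $L_\Hel(p)$ is defined likewise.

For a smooth, positive classifier on a domain in $\R^D$, the Fisher metric of \cite{kaski} is given by the matrix $J=\sum_c g_c\,\nabla\log g_c\,(\nabla\log g_c)^T$. By the chain rule, a smooth curve $\gamma$ satisfies
\[
\dot\gamma^TJ(\gamma)\dot\gamma=\Big\Vert\frac{d}{dt}\,2\sqrt{g\circ\gamma}\,\Big\Vert^2 .
\]
Hence its Fisher length is the Euclidean length of $2\sqrt{g\circ\gamma}$, which is $\sqrt8\,L_\Hel(g\circ\gamma)$. We use this expression as the Fisher length also if $\gamma$ is merely continuous, if some probabilities vanish, or if $S$ is a general metric space.

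\begin{definition}
The discriminative distance with mixture $\lambda=0$ and the Fisher distance are
\[
d(x,y)=\inf_\gamma L_\JS(g\circ\gamma),\qquad
d_\Fi(x,y)=\inf_\gamma\sqrt8\,L_\Hel(g\circ\gamma).
\]
As in the proof in \cite{deepview}, both infima range over the continuous curves $\gamma:[0,1]\to S$ from $x$ to $y$.
\end{definition}

\begin{theorem}\label{thm:fisher}
Every continuous classifier satisfies $d_\Fi=\sqrt8\,d$ on $S\times S$.
\end{theorem}

The lengths agree curve by curve, so the identity also holds if both infima are restricted to, say, piecewise smooth curves.

\subsection{Inverse dimensionality reduction}
\label{sec:inv}

Let $S=\R^D$. Given centers $\theta_i\in\R^D$, $\rho_i\in\R^d$ and parameters $\sigma_i,a,b>0$, put
\[
v_i=\exp\big(-\Vert\theta_i-\x\Vert^2/\sigma_i\big),\qquad
w_i=\big(1+a\Vert\rho_i-\y\Vert^{2b}\big)^{-1}
\]
for $i=1,\dots,n$. These numbers lie in $(0,1]$. The point $\piinv(\y)$ is defined by minimizing the cost $f$ over $\x$, and $\hat f$ is the proposed substitute for $f$:
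\begin{align*}
f(\x,\y)&=-\sum_{i=1}^n\big(w_i\log v_i+(1-w_i)\log(1-v_i)\big),\\
\hat f(\x,\y)&=\sum_{i=1}^n w_i\Vert\theta_i-\x\Vert^2/\sigma_i .
\end{align*}
In \cite{deepview}, $f$ is denoted by $\sum_iD_\KL(w_i\Vert v_i)$, and the proof there expands it as above. Thus the entropy of the $w_i$, which does not depend on $\x$ and has no effect on $\piinv$, is left out. The theorem has to be read in this way: otherwise $f-\hat f$ would tend to minus this entropy as $\Vert\x\Vert\to\infty$.

\begin{definition}
We speak of \emph{Gaussian noise of level $s>0$} if the $w_i$ and $\sigma_i$ are fixed and each $\theta_i-\x$ is a Gaussian vector whose covariance matrix has all eigenvalues at least $s\sigma_i$. The means, and the dependence between different $i$, are arbitrary.
\end{definition}

This covers both situations considered in \cite{deepview}. If the centers are fixed and $\x$ carries noise $\mathcal N(0,cI)$, we can take $s=\min_ic/\sigma_i$. In the other situation, $\x$ is fixed and the centers are fitted to the data as $\theta_i=\sum_jB_{ij}\x_j$, where $B$ is the inverse of a fixed interpolation matrix. Independent noise $\mathcal N(0,cI)$ on the $\x_j$ then gives $s=\min_i c\sum_jB_{ij}^2/\sigma_i$, which is positive because $B$ has no zero row.

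\begin{theorem}[Main theorem]\label{thm:main}
Let $D\ge1$ and $W=\sum_i(1-w_i)\le n$.
\begin{enumerate}
\item[(a)] We have $\hat f\le f$. The inequality is strict except in the degenerate case $\y=\rho_1=\dots=\rho_n$, where $\hat f=f$.
\item[(b)] Under Gaussian noise of level $s$,
\[
\E\,|f-\hat f|\le 3W\sqrt{1+\tfrac1{2s}}\;(1+2s)^{-D/2}.
\]
In particular, $\E\,|f-\hat f|\le4n\exp(-D/2)$ if $s\ge(e-1)/2$.
\item[(c)] The unique minimizer of $\hat f(\cdot,\y)$ is
\[
\bar\theta=\frac{\sum_i(w_i/\sigma_i)\,\theta_i}{\sum_iw_i/\sigma_i}.
\]
\end{enumerate}
\end{theorem}

The condition $s\ge(e-1)/2$ is the assumption $c_i\ge\sigma_i(e-1)/2$ made in the last line of the proof in \cite{deepview}. It cannot be weakened. Indeed, if $\theta_i-\x\sim\mathcal N(0,s\sigma_iI)$, then \eqref{eq:moment} below is an equality, and the terms with $k=1$ in \eqref{eq:series} already give
\[
\E\,|f-\hat f|\ge W(1+2s)^{-D/2}.
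\]
So, for every $s$, the bound in (b) is attained up to a factor independent of $D$.

Finally, the argument for (c) does not depend on the choice of inner product. This gives the lemma by which \cite{deepview} passes to local approximations of Riemannian metrics.

\begin{lemma}\label{lem:inner}
Let $X$ be a random vector in $\R^D$. The set $\argmin_\x\E\Vert X-\x\Vert_*^2$ is the same for all norms $\Vert\cdot\Vert_*$ that come from an inner product.
\end{lemma}

\section{Conclusion}

The error of the quadratic approximation in DeepView is a series of Gaussian kernels with non-negative coefficients. This representation shows its sign, bounds its mean, and identifies $(1+2s)^{-D/2}$ as the worst-case rate at noise level $s$. As in \cite{deepview}, the bandwidths and the embedding are held fixed. It would be interesting to treat the case where they, too, are estimated from the noisy data.

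{\small
\begin{thebibliography}{99}
\bibitem{banerjee} A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh. Clustering with Bregman divergences. \emph{J. Mach. Learn. Res.}, 6, 2005.
\bibitem{crooks} G.~E. Crooks. Measuring thermodynamic length. \emph{Phys. Rev. Lett.}, 99:100602, 2007. arXiv:0706.0559.
\bibitem{damrich} S.~Damrich and F.~A. Hamprecht. On UMAP's true loss function. arXiv:2103.14608, 2021.
\bibitem{evw} H.~Edelsbrunner, \v{Z}.~Virk, and H.~Wagner. Topological data analysis in information space. arXiv:1903.08510, 2019.
\bibitem{kaski} S.~Kaski, J.~Sinkkonen, and J.~Peltonen. Bankruptcy analysis with self-organizing maps in learning metrics. \emph{IEEE Trans. Neural Networks}, 12(4), 2001.
\bibitem{umap} L.~McInnes, J.~Healy, and J.~Melville. UMAP: Uniform manifold approximation and projection for dimension reduction. arXiv:1802.03426, 2018.
\bibitem{pathria} R.~K. Pathria and P.~D. Beale. \emph{Statistical Mechanics}. Elsevier, third edition, 2011.
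\bibitem{deepview} A.~Schulz, F.~Hinder, and B.~Hammer. DeepView: Visualizing classification boundaries of deep neural networks as scatter plots using discriminative dimensionality reduction. In \emph{Proc. IJCAI}, 2020. Version with proofs: arXiv:1909.09154.
\bibitem{topsoe} F.~Tops{\o}e. Some inequalities for information divergence and related measures of discrimination. \emph{IEEE Trans. Inform. Theory}, 46(4), 2000.
\bibitem{yang} Y.~Yang. UMAP is spectral clustering on the fuzzy nearest-neighbor graph. arXiv:2602.11662, 2026.
\end{thebibliography}
}

\appendix
\section{Appendix: Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
It suffices to show $L_\JS(p)=L_\Hel(p)$ for every continuous curve $p$ of probability vectors, where the value $\infty$ is allowed.

A class with probabilities $m+u$ and $m-u$ contributes
\[
j(m,u)=\tfrac{m+u}2\log\tfrac{m+u}m+\tfrac{m-u}2\log\tfrac{m-u}m,\qquad
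h(m,u)=m-\sqrt{m^2-u^2}
\]
to $d_\JS^2$ and $d_\Hel^2$, respectively. Both functions and their first derivatives in $u$ vanish at $u=0$, and for $|u|<m$,
\[
\partial_u^2j=\frac m{m^2-u^2}=\sqrt{1-u^2/m^2}\;\partial_u^2h .
\]
The middle expression decreases in $m$. Integrating twice in $u$, we obtain for every $\varepsilon>0$
\begin{equation}\label{eq:sandwich}
\sqrt{1-\tfrac{u^2}{(m+\varepsilon)^2}}\;h(m+\varepsilon,u)\le j(m+\varepsilon,u)\le j(m,u)\le h(m,u).
\end{equation}
By continuity, this holds for all $|u|\le m$. The last inequality gives $L_\JS\le L_\Hel$.

For the converse, fix a partition $(t_l)$ and $\varepsilon,\delta\in(0,1)$. By uniform continuity, there is a refinement such that $|u|\le\delta\varepsilon$ for every step and every class. Apply \eqref{eq:sandwich} to these steps, and return to $(t_l)$ by the Euclidean triangle inequality:
\[
L_\JS(p)\ge(1-\delta^2)^{1/4}\sum_l\tfrac1{\sqrt2}\big\Vert\sqrt{p(t_l)+\varepsilon}-\sqrt{p(t_{l-1})+\varepsilon}\,\big\Vert ,
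\]
where $\varepsilon$ is added to each coordinate. Letting $\varepsilon,\delta\to0$ and then taking the supremum over $(t_l)$ yields $L_\JS\ge L_\Hel$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Since $\hat f=-\sum_iw_i\log v_i$, the logarithmic series gives
\begin{equation}\label{eq:series}
f-\hat f=\sum_{i=1}^n\sum_{k=1}^\infty(1-w_i)\frac{v_i^k}{k}\in[0,\infty].
\end{equation}
As $v_i>0$, this vanishes exactly if all $w_i=1$, that is, if all $\rho_i=\y$.

(b) For $Z\sim\mathcal N(\mu,\tau)$ with variance $\tau>0$ and for $t\ge0$, completing the square gives the Gaussian integral
\[
\E\,e^{-tZ^2}=\frac{e^{-t\mu^2/(1+2t\tau)}}{\sqrt{1+2t\tau}}\le\frac1{\sqrt{1+2t\tau}} .
\]
In an orthonormal eigenbasis of its covariance matrix, $\theta_i-\x$ has $D$ independent Gaussian coordinates with variances $\tau\ge s\sigma_i$. Taking $t=k/\sigma_i$ and multiplying over the coordinates, we get
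\begin{equation}\label{eq:moment}
\E\,v_i^k\le(1+2ks)^{-D/2}.
\end{equation}
The terms of \eqref{eq:series} are non-negative, so we may take their means one by one. We use $1+2ks\ge1+2s$ in $D-1$ of the $D$ factors of \eqref{eq:moment} and $1+2ks\ge2ks$ in the remaining one:
\[
\E\,|f-\hat f|\le W\sum_{k=1}^\infty\frac{(1+2ks)^{-D/2}}k
\le W\,\frac{(1+2s)^{-(D-1)/2}}{\sqrt{2s}}\sum_{k=1}^\infty k^{-3/2}.
\]
The last sum is at most $1+\int_1^\infty t^{-3/2}\,dt=3$, which proves the bound. If $2s\ge e-1$, then $1+2s\ge e$ and $3\sqrt{1+1/(2s)}<4$.

(c) Put $\alpha_i=w_i/\sigma_i>0$. Since $\sum_i\alpha_i(\theta_i-\bar\theta)=0$, expanding the squares around $\bar\theta$ gives
\[
\hat f(\x,\y)=\hat f(\bar\theta,\y)+\Vert\x-\bar\theta\Vert^2\sum_i\alpha_i . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
If $X$ has a finite second moment, then
\[
\E\Vert X-\x\Vert_*^2=\E\Vert X-\E X\Vert_*^2+\Vert\x-\E X\Vert_*^2,
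\]
so $\E X$ is the only minimizer. Otherwise the objective is infinite for every $\x$ and every such norm, because all norms on $\R^D$ are equivalent.
\end{proof}

\end{document}
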